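\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}

\title{Superpolynomial Lower Bounds for\\ Deterministic Riemannian Optimization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, the ellipsoid method adapts a full preconditioning matrix and minimizes any Lipschitz convex function of $n$ variables to accuracy $\varepsilon$ with $\mathrm{poly}(n)\log(1/\varepsilon)$ work. Criscitiello, Mart\'inez-Rubio and Boumal asked whether a deterministic method can do the same for geodesically convex functions on Riemannian manifolds of bounded curvature. We show that the answer is negative for all algorithms that access the manifold through its metric, exponential map, logarithm and parallel transport. For every $L$ and all large $n$, accuracy $n^{-2^{O(L)}}$ requires $n^{\Omega(L)}$ queries for values and subgradients. This holds even if $\exp(n^{\Omega(1)})$ exact geometric operations and all other computation are free. Hence no deterministic method of this kind has complexity $\mathrm{poly}(n,\log(1/\varepsilon))$. The hard manifolds are compactly supported perturbations of hyperbolic space, with sectional curvature within $1/n$ of $-1$, whereas on hyperbolic space itself the problem is known to be polynomial.
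\end{abstract}

\section{Introduction}

An adaptive optimization method uses past gradients to learn the geometry of its objective. \textsc{Adagrad} \cite{duchi} learns a diagonal or a full preconditioner. The ellipsoid method \cite{shor,ny} also learns a full one, and its cost is polynomial in the dimension and logarithmic in the accuracy, however badly the problem is conditioned.

It has proved hard to carry this over to Riemannian manifolds. B\'ecigneul and Ganea \cite{bg} obtained adaptive methods with guarantees on products of manifolds, with one step-size per factor. Within a single factor, they argued that holonomy spoils the natural remedy, which is to transport a frame along the iterates. This leaves open whether some other scheme could succeed. The question was given a precise form in \cite{open}: is there a deterministic first-order method for geodesically convex optimization, on manifolds of bounded curvature, with the guarantees of the ellipsoid method? Such methods are known in constant curvature \cite{open}, and a recent preprint treats locally symmetric manifolds \cite{locsym}. The known lower bounds \cite{hm,cb22,cb23,c26,wu} are compatible with a positive answer in general.

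\paragraph{Contributions.} We \textbf{\textit{(i)}} construct an adversary that rewrites the objective and the geodesics together, without contradicting its earlier answers, \textbf{\textit{(ii)}} realize its output as a convex function on a nearly hyperbolic manifold, and \textbf{\textit{(iii)}} deduce a superpolynomial lower bound (Theorem~\ref{thm:main}). This answers the question of \cite{open} negatively when the manifold is given by its geometric operations.

\paragraph{Motivation and scope.} General-purpose Riemannian methods are written in terms of $\exp$, $\log$, inner products and parallel transport, and are analysed from curvature bounds alone \cite{zs,bg}. Our bound covers every deterministic method of this type, whatever preconditioner it stores and however it transports it. The hard manifold depends on the algorithm. The bound does not cover randomized methods, or methods designed for one explicitly known manifold.

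\section{Preliminaries and notations}

\subsection{Differential geometry}

\paragraph{Hadamard manifolds, convexity.} A Hadamard manifold $(\cM,\rho)$ is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Any two of its points are joined by a unique geodesic, which is minimizing, and its balls are geodesically convex. A function $F$ is geodesically convex if it is convex along geodesics. A vector $g\in T_z\cM$ is a subgradient if $F(x)\ge F(z)+\rho_z(g,\log_z x)$ for all $x$ in the domain. We write $|\cdot|$ and $\nabla^2$ for the Euclidean norm and Hessian, and $\Hess$ for the Riemannian Hessian.

\paragraph{The Klein model.} On the open unit ball of $\mathbb{R}^n$, put $w(x)=(1-|x|^2)^{-1/2}$. The metric $\rho^0=w^2I+w^4xx^\top$ is complete and has curvature $-1$. Its inverse is $(1-|x|^2)(I-xx^\top)$. Every smooth $f$ satisfies
\begin{equation}\label{eq:klein}
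\Hess_{\rho^0}(wf)=w\,\nabla^2f+wf\,\rho^0 .
\end{equation}
Indeed, $X=(w,wx)$ satisfies $\ddot X=\rho^0(\dot x,\dot x)X$ along geodesics, and $wf$ is the $1$-homogeneous extension of $f$ evaluated at $X$.

\subsection{Riemannian optimization}\label{sec:model}

\paragraph{Oracles.} The manifold is the open unit ball of $\mathbb{R}^n$ with an unknown Hadamard metric $\rho$. The goal is to minimize $F$ over the closed geodesic ball $\cX$ of radius $1/4$ around $0$. An algorithm makes two kinds of queries.
\begin{itemize}
\item A \emph{first-order query} at $z\in\cX$ returns $F(z)$ and a subgradient.
\item A \emph{geometric query} specifies a geodesic segment, by its endpoints or by its initial point and velocity. It returns the segment, together with $\rho$ and all its derivatives along it.
\end{itemize}
One geometric query therefore gives the exact value of $\exp$, $\log$, a distance, an inner product, a parallel transport or the curvature tensor. A deterministic algorithm chooses each query, and its output, as an arbitrary function of the previous answers.

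\paragraph{The question.} For a ball of radius $r$ and sectional curvature in $[-k,k]$, let $\zeta=r\sqrt k/\tanh(r\sqrt k)$. Open Question~1 of \cite{open} asks for a deterministic algorithm that reaches relative accuracy $\varepsilon$ with $\mathrm{poly}(\zeta,n)\log(1/\varepsilon)$ first-order queries and $\mathrm{poly}(\zeta,n)$ operations per query. We count a geometric query as one operation.

\section{Adaptive adversaries in Riemannian manifolds}\label{sec:construction}

\subsection{The difficulty of resisting for a long time}

\paragraph{Cuts accumulate.} A subgradient $g$ at $z$ rules out all $x$ with $\rho_z(g,\log_zx)>0$. On a known Hadamard manifold, polynomially many well-placed cuts locate the minimum \cite{rusciano}. An adversary must therefore weaken old cuts, by moving geodesics that the algorithm has not yet examined.

\paragraph{A tempting solution.} One would like to bend these geodesics freely, but there are two constraints. The first is curvature. We split the coordinates into blocks of rapidly decreasing scale. Accelerating a thin block costs almost no curvature, provided that the acceleration depends only on thicker blocks. The second is convexity. Accelerating along $W$ adds $df(W)$ to the second derivative of $f$. This pays for a concave kink where $df(W)>0$, and must be compensated elsewhere by changing $f$. Since $f$ cannot be changed at old queries, we need a field $W$ of this triangular form that is an ascent direction at all of them. We build it recursively.

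\subsection{Blocks, gates and agents}

\paragraph{Parameters.} Fix integers $L\ge1$ and $q\ge12^L$, and put
\[
B=q^L,\quad Q=qL^2,\quad H=B^2,\quad \nu=B^{-C_0},\quad \kappa=\nu^{3/4},\quad \sigma=\nu^3,\quad K=\nu^{-9},\quad m=\nu^{-10}.
\]
Note that $(2Q+3)^L\le H$. Here $C_0$ is a large absolute integer, and $B$ is assumed to exceed a large absolute constant chosen after $C_0$. Exponents written $B^{O(1)}$ depend on neither $L$ nor $C_0$.

\paragraph{One block.} Let $V=\{y\in\mathbb{R}^m:\sum_iy_i=0\}$. For $y\in V$, let $\pi$ and $\pi'$ be the probability vectors proportional to $(e^{y_i})_i$ and $(e^{2y_i})_i$. For nonempty $Z\subset[m]$, define
\[
R=\log\big(\|e^y\|_1+\sqrt K\|e^y\|_2\big),\qquad \ell=\log\big(\sqrt K\|\pi\|_2\big),\qquad s_Z=\log\frac{\nu}{\pi(Z)} .
\]
Then $dR(v)=\sum_ip_iv_i$, where $p=(1-\lambda)\pi+\lambda\pi'$ and $\lambda=1/(1+e^{-\ell})$. Where $\ell\le1$ (the \emph{dense} regime), $\pi$ is so spread out that $s_Z\approx0$ for a random set $Z$ of density $\nu$. Where $\ell\ge-1$ (the \emph{sparse} regime), $p$ has constant mass on $O(K)$ coordinates. For positive probability vectors we use
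\[
h(c,c')=\|\sqrt c-\sqrt{c'}\|_2,\qquad \Delta(c,c')=\sum_i\frac{(c_i-c_i')^2}{c_i+c_i'},\qquad h^2\le\Delta\le2h^2 .
\]

\paragraph{The tree of blocks.} Blocks are the nodes of a rooted tree with depths $1,\dots,L$. Each block of depth less than $L$ has one \emph{dense child} and one child for each of the $Q$ \emph{colors} in $\{0,\dots,L^2-1\}\times[q]$. There are at most $H$ blocks. The root has weight $A_b=1$. A colored child has the weight of its parent, and a dense child has $\nu$ times that weight. We work in the product $Y$ of one copy of $V$ per block, with points $y=(y_b)$.

\paragraph{Gates.} A \emph{gate} is a smooth real function on $Y$. Fix a smooth $\theta$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and takes values in $(0,1)$ in between. For a list of gates $\cG$ and $0\le t\le L+1$, put
\[
[\cG]_t=\prod_{\gamma\in\cG}\theta\big((L+2)\gamma-t\big).
\]
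This cutoff equals $1$ if all the gates are at most $t/(L+2)$. It vanishes to infinite order if one of them is at least $(t+1)/(L+2)$, and is positive otherwise. In particular $[\cG]_t>0$ implies $[\cG]_{t+1}=1$.

\paragraph{Agents.} The adversary is a growing tree of \emph{agents}. An agent $I$ of depth $d\le L$ lives on a block $b$ of depth $d$, and we write $A_I=A_b$. When discussing $I$, the functions $\pi,\pi',p,\ell,s_Z$ are evaluated at $y_b$. Agents of depth $L+1$ are dummies, with no block and no children. An agent of depth $d$ is \emph{full} once it has received $B^{L+1-d}-1$ queries, so dummies are always full.

Each agent has a list $\cO_I$ of \emph{own gates}, which are functions of its parent's block. The root has none. Let $\cG_I$ consist of the own gates of $I$ and of its ancestors. The \emph{support} $U_I$ is the set where all gates of $\cG_I$ are less than $1$.

A non-dummy agent $I$ holds sets $Z_1,\dots,Z_J\subset[m]$, with $J=0$ at its creation, and we write $s_j=s_{Z_j}$. It has two kinds of children.
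\begin{itemize}
\item The \emph{dense children} $D_1,\dots,D_{J+1}$ live on the dense child of $b$. The own gates of $D_j$ are $\ell$, the \emph{entry gates} $\cE_j=\big(4(j-i-Bs_i)\big)_{i<j}$, and, once $Z_j$ has been chosen, the \emph{exit gate} $4Bs_j-1$.
\item The \emph{clusters}, initially none. A cluster $C$ has a center $c$, a list of \emph{holes} $c_1,c_2,\dots$, and a color $(k,i)$. It has rank $k$ and radius $r_k=12^k/B$, and lives on the child of $b$ of that color. With $t=L\log B$, its own gates are
\[
-\ell,\qquad \Delta(\pi',c)/r_k^2-8,\qquad 1+\frac1t\log\sum_je^{-2tB^2\Delta(\pi',c_j)} .
\]
The last gate is omitted if there are no holes. A cluster is \emph{live} unless it has been declared \emph{exhausted}.
\end{itemize}

\subsection{Resistance is possible across scales}

The adversary keeps a compact \emph{record} $\Sigma\subset Y$ of what the algorithm has seen. It contains $0$ and all queries, including the current one. In Appendix~\ref{app:main} it will also contain the queried geodesics. A set $Z$ is \emph{admissible} for $I$ if
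\begin{equation}\label{eq:adm}
|s_Z|\le\sigma/2\quad\text{at every point of $\Sigma$ where }\ell\le1 .
\end{equation}
At the point $0$ this gives $|Z|\le2\nu m$. Before answering a query $z\in Y$, the adversary runs $\textsc{Receive}(\mathrm{root},z)$ from Figure~\ref{fig:adv}.

\begin{figure}[ht]
\fbox{\begin{minipage}{0.96\textwidth}
$\textsc{Receive}(I,z)$:
\begin{enumerate}
\item If $z\in U_{D_{J+1}}$, run $\textsc{Tilt}(I)$ if $D_{J+1}$ is full, and $\textsc{Receive}(D_{J+1},z)$ if it is not.
\item If $\ell(z)>-1$ and the $h$-distance from $\pi'(z)$ to the center of each cluster exceeds that cluster's radius, create a cluster $C$ with center $\pi'(z)$.
Give it a color of least rank $k$ among the colors with no center at distance less than $6r_k$.
Its holes are the $\pi'(z')$, for all earlier queries $z'$ received by $I$ with $\ell(z')>-1$.
Put $S_C=\{i:\pi_i(z)\ge1/(16K)\}$.
\item For each live cluster $C$ with $z\in U_C$, declare $C$ exhausted if it is full, and run $\textsc{Receive}(C,z)$ if it is not.
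\end{enumerate}
$\textsc{Tilt}(I)$: with $j=J+1$, run $\textsc{Close}(D_j)$. Then choose an admissible $Z_j$, give $D_j$ its exit gate, create $D_{j+1}$, and increase $J$.

\medskip
$\textsc{Close}(I)$: if $I$ is a dummy, put $\eta_I=1$ and $W_I=0$. Otherwise run $\textsc{Tilt}(I)$, run $\textsc{Close}(C)$ for each live cluster $C$, and define $\eta_I$ and $W_I$ by \eqref{eq:eta} and \eqref{eq:W}.
\end{minipage}}
\caption{The adversary. All children and clusters mentioned are those of $I$.}\label{fig:adv}
\end{figure}

\paragraph{Closing an agent.} Let $S$ be the union of $Z_1,\dots,Z_J$ and of the sets $S_C$ of the exhausted clusters of $I$. Let $v_I\in Y$ equal $\mathbf 1_S-\frac{|S|}m\mathbf 1$ on the block of $I$, and $0$ elsewhere. Define $\eta_I:Y\to[0,1]$ and a vector field $W_I$ by
\begin{align}
1-\eta_I&=\Big(1-\big(1-[\ell,\,4Bs_J-1]_0\big)\prod_{C}\big(1-[\cO_C]_0\big)\Big)\prod_{C\text{ live}}\big(1-[\cO_C]_2\,\eta_C\big),\label{eq:eta}\\
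W_I&=\frac{4H}{\kappa A_I}\,v_I+2\sum_{j\le J}[\cO_{D_j}]_1W_{D_j}+2\sum_{C\text{ live}}[\cO_C]_1W_C .\label{eq:W}
\end{align}
We will see that $\eta_I$ vanishes at the queries received by $I$, and that $W_I$ is an ascent direction where $\eta_I<1$.

\paragraph{Profiles.} Fix three smooth functions on $\mathbb{R}$ as follows.
\begin{itemize}
\item $\omega_0$ is convex, vanishes on $(-\infty,1]$, has slope $1$ on $[2,\infty)$, and satisfies $\omega_0''\le2$.
\item $\alpha\ge0$ is supported in $[-3,4]$, equals $3-x$ on $[-2,2]$, and is convex on $[-2,\infty)$.
\item $\beta$ is convex, vanishes on $[-1,\infty)$, and is affine on $(-\infty,-4]$. On $(-\infty,-2]$ it satisfies $\beta''\ge2|\alpha\alpha''|$ and $-\beta'\ge1+2|\alpha\alpha'|$.
\end{itemize}
For $\beta''$ one can take a large multiple of a bump that is positive exactly on $(-4,-1)$. Put
\[
\omega(s)=\sigma\omega_0(s/\sigma),\qquad \Psi(s,\xi)=6H\sigma\big(\beta(s/\sigma)+\xi^2\alpha(s/\sigma)^2\big).
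\]

\paragraph{The objective and the bending.} For an agent $I$ of depth $d\le L$, and $j\le J$, let
\[
\varphi_j=-\frac{j-1}B-\omega(s_j),\qquad \varphi_{J+1}=-\frac JB,\qquad \xi_j=[\cE_j]_2\,\eta_{D_j},\qquad \chi_I=[\cG_I,\ell]_{d+1}.
\]
Summing over these agents, the current state defines
\begin{align}
f&=\sum_bA_bR(y_b)+\sum_I\kappa A_I\chi_I\Big(\max_{j\le J+1}\varphi_j+\sum_{j\le J}\Psi(s_j,\xi_j)\Big),\label{eq:f}\\
\Gamma(v)&=\sum_I\sum_{j\le J}2\kappa A_I\chi_I\,[\cE_j]_0\,\omega''(s_j)\,ds_j(v)^2\;W_{D_j}.\label{eq:Gamma}
\end{align}
The vector $\Gamma(v)$ is the acceleration that we want to give to a geodesic of velocity $v$. Selecting one $\varphi_j$ in each maximum gives a smooth function $\hat f$, called a \emph{branch}. The function $f$ is the maximum of its branches, and $\hat f$ is \emph{active} at $y$ if $\hat f(y)=f(y)$.

\section{Guarantees and lower bounds}

\begin{theorem}[Guarantees of the adversary]\label{thm:adv}
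Suppose that admissible sets exist whenever they are needed, and that the root receives fewer than $B^L$ queries and is then closed.
\begin{enumerate}
\item[(i)] Each change of state leaves $\Gamma$ unchanged near $\Sigma$, and changes $f$ by $O(|y-z|^2)$ near each query $z$ that has already been answered.
\item[(ii)] In the final state, $\nabla^2\hat f(v,v)+\tau\,d\hat f(\Gamma(v))\ge0$ at every point, for all branches $\hat f$ active there, all $v\in Y$ and all $\tau\in[1/2,1]$.
\item[(iii)] The function $\eta_{\mathrm{root}}$ vanishes at every query. Wherever $\eta_{\mathrm{root}}<1$, all active branches of the final $f$ satisfy $d\hat f(W_{\mathrm{root}})\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:adv}. \end{proof}

\begin{theorem}[Lower bound]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $L\ge1$ and $n\ge2^{CL^2}$ be integers. Consider a deterministic algorithm that makes at most $n^{cL}$ first-order queries and at most $\exp(n^c)$ geometric queries. Then there exist
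\begin{itemize}
\item a smooth Hadamard metric $\rho$ in dimension $n$, equal to $\rho^0$ outside a compact set, with sectional curvature in $[-1-1/n,\,-1+1/n]$, and
\item a $1$-Lipschitz geodesically convex function $F$ on $\cX$, with a subgradient oracle,
\end{itemize}
for which the output $z$ of the algorithm satisfies
\[
F(z)-\min_{\cX}F\ \ge\ n^{-C\,7^L}.
\]
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:main}. \end{proof}

\begin{corollary}[No polynomial method]
In the model of Section~\ref{sec:model}, no deterministic algorithm reaches accuracy $\varepsilon$ with $\mathrm{poly}(n,\zeta,\log(1/\varepsilon))$ queries on all Hadamard manifolds with sectional curvature in $[-2,-1/2]$.
\end{corollary}
\begin{proof}
Suppose that $(n\zeta\log(1/\varepsilon))^k$ queries suffice. Fix $L>k/c$ and take $\varepsilon=\frac12n^{-C7^L}$. Since $\zeta\le2$ on $\cX$, the algorithm makes at most $n^{k+o(1)}$ queries as $n\to\infty$. This contradicts Theorem~\ref{thm:main}.
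\end{proof}

\paragraph{The role of accuracy.} Choose $L$ as large as the theorem allows. Once $n$ and $\log_n(1/\varepsilon)$ exceed absolute constants, the number of queries needed is $n^{\Omega(\min\{\log\log_n(1/\varepsilon),\,\sqrt{\log n}\})}$. In particular, the cost of accuracy $n^{-a}$ has an exponent that tends to infinity with $a$. For the Euclidean ellipsoid method this exponent does not depend on $a$.

\paragraph{The role of curvature.} Here $\zeta=O(1)$, so the volume growth of large balls plays no part. What matters is that the curvature is not exactly constant. A perturbation that is tiny in $C^2$ can still move a geodesic across a very thin sublevel set.

\paragraph{The role of determinism.} The term $\xi_j^2\alpha^2$ in $\Psi$ gives $f$ a slope along $s_j$ wherever $\xi_j=1$. The algorithm could have found this slope there earlier, had it been present. We insert it afterwards, away from the queries. This is possible only because the instance may depend on the whole run.

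\section{Related work}

Rates for first-order methods in terms of $\zeta$ go back to \cite{zs}, and adaptive versions on products to \cite{bg}. They are polynomial in $1/\varepsilon$. Rusciano \cite{rusciano} obtains a number of first-order queries that is logarithmic in $1/\varepsilon$, using centerpoints for which no efficient construction is known. Theorem~\ref{thm:main} shows that $\exp(n^c)$ geometric queries do not suffice to reproduce this guarantee deterministically. Efficient methods with logarithmic dependence on $\varepsilon$ rely on structure, either of the manifold \cite{open,locsym} or of the objective \cite{az,hnw}. The use of the Klein model in this context is due to \cite{mr,open}.

The lower bounds of \cite{hm,cb22,cb23}, sharpened for hyperbolic space in \cite{c26,wu}, concern a fixed manifold and quantify the dependence on $\zeta$. By \cite{rusciano}, counting first-order queries on a known Hadamard manifold cannot rule out a polynomial method.

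Several of our ingredients are borrowed. Resisting oracles, and maxima of pieces with decreasing offsets, are due to Nemirovski and Yudin \cite{ny}. Hiding a random direction from a whole batch of queries is due to Nemirovski \cite{nem}. Modifying the objective locally so as to preserve old answers appears in \cite{cb22} and, for deterministic nonconvex optimization, in \cite{jordan}. Our ranks are reminiscent of incremental clustering \cite{charikar}. To our knowledge, the triangular bending of geodesics and the recursion that exploits it are new.

\section{Conclusion}

Bounded curvature, geodesic convexity and exact geometric operations are not enough for a deterministic analogue of the ellipsoid method, even arbitrarily close to hyperbolic space. A polynomial method must use more information about the manifold, or it must use randomness. Whether randomness suffices remains open.

\appendix

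\section{Proof of Theorem~\ref{thm:adv}}\label{app:adv}

Call an agent \emph{open} if neither it nor any of its ancestors has been closed or exhausted. We begin with the bookkeeping.

\begin{lemma}\label{lem:book}
For every non-dummy agent $I$, the following hold.
\begin{enumerate}
\item[(a)] $J\le B$, at most $QB$ clusters are exhausted, and step 2 of \textsc{Receive} always finds a color.
\item[(b)] For two dense children of $I$, or two clusters of the same color, the regions where the own gates are less than $1$ are disjoint. Hence distinct agents on the same block have disjoint supports.
\item[(c)] If $I$ has received $z$ and $\ell(z)\ge0$, then $[\cO_C]_0(z)=1$ for some cluster $C$.
\item[(d)] For each cluster, $|S_C|\le16K$, and $p(S_C)\ge1/16$ wherever $[\cO_C]_0>0$.
\end{enumerate}
Moreover, \emph{(e)} an open agent, dummy or not, has received every answered query in its support.
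\end{lemma}
\begin{proof}
(a) An agent of depth $d$ receives fewer than $B^{L+1-d}$ queries. Each tilt, apart from the one in $\textsc{Close}(I)$, accounts for $B^{L-d}$ of them, so $J\le B$. Each exhausted cluster also accounts for $B^{L-d}$ queries, and by (b) a query counts for at most $Q$ clusters.

For the colors, allow all ranks for a moment. Centers of rank $k$ are more than $r_k$ apart. If $k\ge1$, each of them has $q$ centers of rank $k-1$ at distance less than $6r_{k-1}=r_k/2$. So there are at least $q$ times as many centers of rank $k-1$ as of rank $k$. Rank $L^2$ would thus require $q^{L^2}=B^L$ clusters, which is more than the number of queries.

(b) If $j<j'$, the exit gate of $D_j$ requires $Bs_j<1/2$, while an entry gate of $D_{j'}$ requires $Bs_j>3/4$. A cluster of rank $k$ requires $h(\pi',c)<3r_k$, and centers of the same color are at least $6r_k$ apart.

(c) Let $z'$ be the earliest query received by $I$ with $\ell(z')>-1$ and $h(\pi'(z'),\pi'(z))<1/B$; possibly $z'=z$. Just after $z'$ was processed, some cluster $C$, of rank $k$ say, had its center within $r_k$ of $\pi'(z')$. Then $h(\pi'(z),c)\le2r_k$, so $\Delta(\pi'(z),c)\le8r_k^2$. The holes of $C$ come from queries earlier than $z'$, so they satisfy $\Delta(\pi'(z),c_j)\ge B^{-2}$. There are at most $e^t$ holes. Hence all own gates of $C$ are at most $0$ at $z$.

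(d) The bound on $|S_C|$ is clear. At the query that created $C$ we have $\sum_{i\notin S_C}\pi_i^2\le1/(16K)\le\|\pi\|_2^2/2$, so $c(S_C)\ge1/2$. Where $[\cO_C]_0>0$ we have $\lambda\ge1/4$ and $h(\pi',c)\le3\cdot12^{L^2-1}/B\le1/4$. The total variation distance is at most $h$, so $\pi'(S_C)\ge1/4$.

(e) We use induction on the depth. While a child is open, it receives each new query in its support. It remains to consider the moment of its creation. The support of $D_1$ lies in that of its parent, which is created at the same time. The support of $D_{j+1}$ misses $\Sigma$, by \eqref{eq:adm}. For a new cluster, an answered query in the parent's support either has $\ell\le-1$, or is a hole and makes the last gate at least $1$.
\end{proof}

\begin{lemma}\label{lem:zero}
If $I$ has been closed, then $\eta_I(z)=0$ for every query $z$ received by $I$.
\end{lemma}
\begin{proof}
We use induction from the dummies, which receive nothing. An agent is never closed while a query that it receives is being processed, so $z$ was answered before $I$ was closed. If $\ell(z)\le0$, then $[\ell,4Bs_J-1]_0(z)=1$ by \eqref{eq:adm}. If $\ell(z)\ge0$, Lemma~\ref{lem:book}(c) applies. In both cases the first factor in \eqref{eq:eta} equals $1$. If $C$ is live and $[\cO_C]_2(z)>0$, then $C$ received $z$ by Lemma~\ref{lem:book}(e), so $\eta_C(z)=0$. Thus the other factors equal $1$ too.
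\end{proof}

\paragraph{Proof of (i).} A new agent contributes nothing to $f$ or $\Gamma$, so changes occur only when some $I$ chooses a set $Z_j$. Consider the new term of $\Gamma$, the new exit gate, the term $\beta(s_j/\sigma)$, and the replacement of $-(j-1)/B$ by $\max(\varphi_j,-j/B)$. All of these affect only the closed set $\{\ell\le1,\ |s_j|\ge\sigma\}$, which misses $\Sigma$.

The remaining change is a constant multiple of $\chi_I\xi_j^2\alpha(s_j/\sigma)^2$. Let $z$ be an answered query. If $z$ was outside the support of $D_j$, then $\chi_I[\cE_j]_2$ vanishes to infinite order at $z$. Otherwise $D_j$ received $z$, and $\xi_j(z)=0$ by Lemma~\ref{lem:zero}. In both cases the change is $O(|y-z|^2)$. \qed

\medskip
From now on we consider the final state. By Lemma~\ref{lem:block}, the first sum in \eqref{eq:f} has Hessian at least
\[
E(v)=\sum_bA_b\Var_{p(y_b)}(v_b).
\]
Call a smooth function $u$ \emph{$A$-tame} at a point if $du(v)^2+|\nabla^2u(v,v)|\le B^{O(1)}E(v)/A$ there, for all $v$.

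\begin{lemma}\label{lem:tame}
The function $\chi_I$ is $A_I$-tame. If $I$ has been closed, $\eta_I$ is $\nu A_I$-tame. Where $\ell\le1$, the function $\xi_j$ is $\nu^2A_I$-tame, and $s_j$ is $\nu A_I$-tame if also $s_j\le2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:block}, on a block $b$, the function $\ell$ is $A_b$-tame where $|\ell|\le1$, and the other two cluster gates are $A_b$-tame where $\ell\ge-1$. The function $s_j$ is $\nu A_b$-tame where $\ell\le1$ and $s_j\le2$. A gate contributes to the derivatives of a cutoff only where it lies in $(0,1)$ and all other gates of the list are less than $1$. For the cutoffs in question, these conditions place us in the ranges just listed.

Suppose that functions with values in $[0,1]$ have first derivatives at most $a_i$ and second derivatives at most $a_i^2$ in some direction. Then their product satisfies the same bounds with $\sum_ia_i$. The cutoff $\chi_I$ has at most $L(B+3)$ factors. Its entry and exit gates live on ancestors $b$ that are left through a dense step, so that $A_I\le\nu A_b$. This proves the first claim.

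In \eqref{eq:eta}, at most $Q$ clusters contribute at any point, and they have weight $A_I$. Measured against $\sqrt{E(v)/(\nu A_I)}$, the bounds $a_d$ for $\eta_I$ at depth $d$ thus satisfy $a_d\le B^{O(1)}+Qa_{d+1}$. Since $(Q+1)^L\le H$, we get $a_d\le B^{O(1)}$. The claim for $\xi_j$ follows because $A_{D_j}=\nu A_I$, or else $D_j$ is a dummy and $\eta_{D_j}$ is constant.
\end{proof}

Fix a point $y$ and a branch $\hat f$ active there. Agents with $\chi_I(y)=0$ do not contribute to the derivatives of $\hat f$ at $y$, nor to $\Gamma$. By Lemma~\ref{lem:book}(b), there is at most one other agent per block. For such an agent, the selected piece $\varphi_a$ is maximal at $y$. Since $0\le\omega(s)\le\max(s,0)$, this gives
\begin{equation}\label{eq:active}
s_i\ge(a-i)/B\quad\text{for all }i<a,\qquad\text{so that }[\cE_a]_0=1 .
\end{equation}
Put
\[
P=\varphi_a+\sum_{j\le J}\Psi(s_j,\xi_j),\qquad \mu_j=\mathbf 1_{j=a}\,\omega'(s_j)-\partial_s\Psi(s_j,\xi_j),\qquad \mu=\sum_{j\le J}\mu_j .
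\]
By Lemma~\ref{lem:psi} we have $\mu_j\ge0$ and $\mu\le B^{O(1)}$. Also $|P|\le B^{O(1)}$, because $s_j\ge\log\nu\ge-B$. Since $\varphi_a\ge-1$, we have $\mu_j=0$ unless $s_j\le2$. The same lemma gives
\begin{align}
dP&=-\sum_j\mu_j\,ds_j+O(H\sigma)\sum_j|d\xi_j|,\label{eq:dP}\\
\nabla^2P&\ge\sum_j\big(3H\xi_j^2-\mathbf 1_{j=a}\big)\omega''(s_j)\,ds_j^2-\sum_j\mu_j\nabla^2s_j-O(H\sigma)\sum_j\big(d\xi_j^2+|\nabla^2\xi_j|\big).\label{eq:ddP}
\end{align}
Parts (ii) and (iii) both rest on the next lemma.

\begin{lemma}\label{lem:ascent}
Let $I$ be a closed agent of depth $d$, and suppose that all gates of $\cG_I$ are at most $(d+1)/(L+2)$ at $y$. Then $d\hat f(W_I)\ge-H$. If $\eta_I(y)<1$, then $d\hat f(W_I)\ge1$.
\end{lemma}
\begin{proof}
Let $H_{L+1}=0$ and $H_d=1+2(Q+1)H_{d+1}$, so that $H_d\le H$. We prove the lemma with $-H_d$ in place of $-H$, by induction from the dummies, for which it is trivial.

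\emph{The first term of \eqref{eq:W}.} Write $A=A_I$ and $v=v_I$, and let $b$ be the block of $I$. We have
\[
dR(v)=p(S)-|S|/m,\qquad ds_j(v)=\pi(S)-1,\qquad E(v)\le A\,p(S).
\]
By Lemma~\ref{lem:book}, $|S|/m\le B^{O(1)}\nu$. By \eqref{eq:dP}, the derivative $d\hat f(v)$ consists of $A\,dR(v)$, of $\kappa A\chi_I\mu(1-\pi(S))$, and of terms that contain $d\chi_{I'}(v)$ or $\sigma\,d\xi_j(v)$ for some agent $I'$.

If $\chi_{I'}$ depends on $y_b$, then $A_{I'}\le A$. If a function $\xi_j$ of $I'$ depends on $y_b$, then $A_{I'}\le A/\nu$, because \eqref{eq:eta} descends only through colored children. By Lemma~\ref{lem:tame}, these terms total at most
\[
B^{O(1)}\kappa\,(1+\sigma\nu^{-3/2})\sqrt{A\,E(v)}\le A\big(\tfrac12p(S)+B^{O(1)}\kappa^2\big)
\]
in absolute value. For $C_0$ large we have $B^{O(1)}(\nu/\kappa+\kappa)\le1$, and therefore
\[
T:=\frac{4H}{\kappa A}\,d\hat f(v)\ \ge\ \frac{2H}{\kappa}\,p(S)+4H\chi_I\mu\,(1-\pi(S))-1 .
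\]
So $T\ge-1$. Call $y$ \emph{marked} if $p(S)\ge1/16$ or $\chi_I\mu\ge1$. In the second case $\ell\le1$, so either $\pi(S)\le1/2$ or $p(S)\ge1/8$. Hence $T\ge2H-1$ if $y$ is marked.

\emph{The other terms.} At most $Q+1$ children have a nonzero coefficient in \eqref{eq:W}, and the induction hypothesis applies to each of them. Together they contribute at least $1-H_d$. This proves the first claim, and also the second if $y$ is marked.

Assume now that $\eta_I(y)<1$ and that $y$ is not marked. We show that every child with a nonzero coefficient has $\eta<1$, and that one of them has coefficient $2$. This gives $d\hat f(W_I)\ge-1+2$, as required.

If $C$ is live and $[\cO_C]_1>0$, then $[\cO_C]_2=1$, and \eqref{eq:eta} forces $\eta_C<1$. Next, suppose that $[\cO_{D_j}]_1>0$ and $\eta_{D_j}=1$ for some $j\le J$. Then $\chi_I=1$ and $\xi_j=1$. If $s_j\le2\sigma$, then $\mu_j\ge1$ by Lemma~\ref{lem:psi}. If $s_j>2\sigma$, then the entry gates show that $s_i>2\sigma$ for all $i\le j$. The exit gate and \eqref{eq:active} give $a\le j$, so $\mu_a\ge1$. In both cases $y$ would be marked. Hence all children with a nonzero coefficient have $\eta<1$.

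Finally, the first factor in \eqref{eq:eta} is positive, which leaves two cases.
\begin{itemize}
\item $[\cO_C]_0>0$ for some cluster $C$. Since $y$ is not marked, $C$ is live by Lemma~\ref{lem:book}(d). It has $[\cO_C]_1=1$.
\item $[\ell,4Bs_J-1]_0>0$. Then $\chi_I=1$, and $a\le J$ by \eqref{eq:active}. Since $y$ is not marked, $s_a<2\sigma$. Together with \eqref{eq:active}, this gives $[\cO_{D_a}]_1=1$. \qedhere
\end{itemize}
\end{proof}

\paragraph{Proof of (iii).} Apply Lemmas~\ref{lem:zero} and~\ref{lem:ascent} to the root, which has no gates. \qed

\paragraph{Proof of (ii).} Let $\chi_I(y)>0$ and $A=A_I$. By Lemma~\ref{lem:tame} and \eqref{eq:dP}, we have $|dP(v)|\le B^{O(1)}\sqrt{E(v)/(\nu A)}$. By Lemma~\ref{lem:block}, we have the one-sided bound $\nabla^2s_j\le4E/A$. Expanding $\nabla^2(\chi_IP)$ and using \eqref{eq:ddP}, we obtain
\[
\nabla^2(\kappa A\chi_IP)\ge\kappa A\chi_I\sum_j\big(3H\xi_j^2-\mathbf 1_{j=a}\big)\omega''(s_j)\,ds_j^2-B^{O(1)}\kappa\nu^{-1/2}E .
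\]
Since $\kappa\nu^{-1/2}=\nu^{1/4}$ and at most $H$ agents contribute, the error terms sum to at most $E$ for $C_0$ large. They are absorbed by the first sum in \eqref{eq:f}. In view of \eqref{eq:Gamma}, it remains to show that
\begin{equation}\label{eq:balance}
3H\xi_j^2-\mathbf 1_{j=a}+2\tau\,[\cE_j]_0\,d\hat f(W_{D_j})\ \ge\ 0\qquad\text{whenever }\sigma\le s_j\le2\sigma .
\end{equation}
If $[\cE_j]_0=0$, then $j\ne a$ by \eqref{eq:active}, and \eqref{eq:balance} holds. Otherwise $\xi_j=\eta_{D_j}$, and all gates of $\cG_{D_j}$ are at most $(d+2)/(L+2)$, where $d$ is the depth of $I$. So Lemma~\ref{lem:ascent} applies to $D_j$. If $\xi_j=1$, the left side of \eqref{eq:balance} is at least $3H-1-2H\ge0$. If $\xi_j<1$, then $d\hat f(W_{D_j})\ge1$. The last term is then nonnegative, and it is at least $1$ when $j=a$, by \eqref{eq:active}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

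Take $q$ as large as possible with $m^2\le n$. If $C$ is large, then $q\ge12^L$, the number $B$ is as large as we need, and $n\le m^4$. With $c=1/(80C_0)$ we get $n^{cL}\le B^L-2$ and $n^c\le B$. We treat the output as one more first-order query.

\paragraph{Structure and size of the bending.} By \eqref{eq:W} and \eqref{eq:Gamma}, the component $\Gamma_b(v)$ of $\Gamma(v)$ on a block $b$ depends only on the coordinates of $y$ and $v$ in the \emph{strict ancestors} of $b$. It vanishes at the root.

There is an absolute constant $C_1\ge4$ such that $\Lambda=m^{C_1L}$ has the following properties. In every state, $\Gamma_b$ and its first two derivatives in $y$ have operator norm at most $\Lambda$. In the final state, for active branches,
\begin{equation}\label{eq:size}
|\nabla\hat f|,\ |W_{\mathrm{root}}|,\ |\nabla\eta_{\mathrm{root}}|,\ f(0)+1\ \le\ \Lambda,\qquad f(y)\ge1+|y|/\Lambda .
\end{equation}
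Indeed, the derivatives of orders $1$ to $3$ of $\ell$, $s_Z$ and $\log\pi_i'$ are $O(1)$, since they come from log-sum-exp functions. The same follows for $\Delta(\pi',c)=2-4\sum_ic_i/(1+e^{\log c_i-\log\pi'_i})$. At each point, the formulas involve $m^{O(1)}$ nonzero terms and nonconstant factors, with coefficients at most $m^{O(L)}$. For the last inequality, the agents on a block $b$ contribute at most $A_b$ in absolute value, while $R(y_b)\ge\max\{\log m,|y_b|/(2m)\}$.

\paragraph{The metric.} Put $\delta_1=\Lambda^{-10}$ and $\delta_{d+1}=\delta_d^6$. Since $\dim Y\le mH\le n$, we may write $\mathbb{R}^n$ as the orthogonal sum of $Y$ and some unused coordinates. To $x\in\mathbb{R}^n$ we associate $y\in Y$ by $y_b=x_b/\delta_d$, where $d$ is the depth of $b$. A vector $u$ corresponds to $v\in Y$ in the same way. Put $\tilde\Gamma_b(u)=\delta_d\Gamma_b(v)$. For $d\ge2$, this quadratic map and its first two derivatives in $x$ have norm at most
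\begin{equation}\label{eq:small}
\Lambda\delta_d/\delta_{d-1}^4=\Lambda\delta_{d-1}^2 .
\end{equation}
Let $\vartheta$ be a smooth radial cutoff, equal to $1$ for $|x|\le2/3$ and to $0$ for $|x|\ge3/4$. Define
\[
\rho=\rho^0+\rho^1,\qquad \rho^1_x(u,u)=2\vartheta(x)\sum_b\langle x_b,\tilde\Gamma_b(u)\rangle .
\]
By \eqref{eq:small}, the $C^2$ norm of $\rho^1$ is $O(\Lambda^2\delta_1^2)=O(\Lambda^{-18})$. On $\{|x|\le3/4\}$, the metric $\rho^0$, its inverse and its first two derivatives have operator norm $O(1)$. Sectional curvatures therefore change by $O(\Lambda^{-18})\le1/n$. Moreover $\rho\ge\rho^0/2$. So in every state $\rho$ is a Hadamard metric as in the theorem, and $\cX\subset\{|x|<1/2\}$.

\paragraph{The answers.} Let $F=\delta_L\Lambda^{-2}\,wf$. The adversary answers a geometric query in the current metric. It adds to $\Sigma$ the image in $Y$ of the part of the segment with $|x|\le3/4$. For a first-order query, it adds the point to $\Sigma$ and runs \textsc{Receive}. It then returns the value of $F$, and the Riemannian gradient of $\delta_L\Lambda^{-2}w\hat f$ for an active branch $\hat f$. At the end it closes the root.

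\paragraph{Admissible sets exist.} Geodesics are minimizing, so each recorded part lies on a curve of length $O(1/\delta_L)$ in $Y$. The set $\Sigma\cap\{\ell\le1\}$ therefore contains a $(\sigma/10)$-net of size $O\big((e^B+B^L)/(\sigma\delta_L)\big)\le e^{B^2}$. Put each index in $Z$ independently with probability $\nu$. At a net point we have $\|\pi\|_2^2\le e^2/K$, so Hoeffding's inequality gives
\[
\Pr\big(|\pi(Z)-\nu|>\nu\sigma/8\big)\le2\exp\Big(-\frac{K\nu^2\sigma^2}{32e^2}\Big)\le2\exp\big(-B^{C_0}/250\big).
\]
Hence some $Z$ has $|s_Z|\le\sigma/4$ on the whole net. Since $s_Z$ is $2$-Lipschitz, it satisfies \eqref{eq:adm}. Thus Theorem~\ref{thm:adv} applies.

\paragraph{Convexity.} Consider the final state, a point with $|x|\le1/2$, and a vector with $|u|=1$. Let $\ddot x$ be the coordinate acceleration of the $\rho$-geodesic through $x$ with velocity $u$. Let $\ddot x-e$ be that of the $\rho^0$-geodesic. Both are $O(1)$. Subtracting the two Euler--Lagrange equations gives $\rho^0e=\Phi$, where
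\[
\Phi=\tfrac12\nabla_x\big(\rho^1(u,u)\big)-(\partial_u\rho^1)u-\rho^1\ddot x .
\]
Let $b$ have depth $d$. The term of $\rho^1$ indexed by $b$ contributes exactly $\tilde\Gamma_b(u)$ to $\Phi_b$, because $\tilde\Gamma_b$ involves neither $x_b$ nor $u_b$. Any other term contributes to $\Phi_b$ only if its index is a strict descendant of $b$. By \eqref{eq:small},
\[
\Phi_b=\tilde\Gamma_b(u)+O(\Lambda^2\delta_d^2),\qquad |\Phi|=O(\Lambda^3\delta_1^2),\qquad e=(1-|x|^2)\big(\Phi-\langle x,\Phi\rangle x\big).
\]
Let $\hat f$ be an active branch. By \eqref{eq:size}, its gradient in $x_b$ has norm at most $\Lambda/\delta_d$, and its derivative along the vector $x$ is at most $\Lambda|y|\le\Lambda^2f$ in absolute value. Its derivative along $e$ is therefore
\[
(1-|x|^2)\,d\hat f(\Gamma(v))+O(\Lambda^4\delta_1)+O(\Lambda^5\delta_1^2)f ,
\]
where $d\hat f$, like $\nabla^2\hat f$ below, is taken in the variable $y$. The two Riemannian Hessians of a function differ by its derivative along $e$. Using \eqref{eq:klein}, $f\ge1$ and $|dw(e)|=O(|\Phi|)$, we get
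\[
\Hess_\rho(w\hat f)(u,u)=w\Big(\nabla^2\hat f(v,v)+(1-|x|^2)\,d\hat f(\Gamma(v))\Big)+wf\,\rho^0(u,u)+O(\Lambda^{-1})f .
\]
The first term is nonnegative by Theorem~\ref{thm:adv}(ii), and the second is at least $f$. So this Hessian is positive definite at $x$, and hence near $x$. Near $x$, the function $f$ is the maximum of the branches active at $x$. Thus $F$ is locally convex along geodesics, and so it is geodesically convex on $\cX$. By \eqref{eq:size}, $wf$ is $O(\Lambda/\delta_L)$-Lipschitz there, so $F$ is $1$-Lipschitz.

\paragraph{Consistency.} By Theorem~\ref{thm:adv}(i), the metric never changes near a segment that has been returned. That segment is therefore a geodesic of the final metric, and it is the only one with its endpoints. Likewise the value of $F$ at an answered query $z$ never changes. The final $F$ is bounded below by the branch used at $z$, up to $O(|x-z|^2)$, with equality at $z$. By convexity, the vector returned is a subgradient of the final $F$. So the algorithm has the same run on the final pair $(\rho,F)$, with an oracle that returns these subgradients. At a repeated query we may assume that the algorithm reuses the first answer.

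\paragraph{The gap.} Let $z$ be the output and $y$ its image in $Y$. Note that $wf(z)\ge f(y)$. If $f(y)\ge f(0)+1$, then $wf(z)$ exceeds the minimum of $wf$ by at least $1$.

Otherwise $f(y)\le\Lambda$ and $|y|\le\Lambda^2$. Follow the field $-W_{\mathrm{root}}$ from $y$ for time $\Lambda^{-2}/2$, reaching $y'$. Since $\eta_{\mathrm{root}}(y)=0$, the bounds \eqref{eq:size} give $\eta_{\mathrm{root}}\le1/2$ along the way. By Theorem~\ref{thm:adv}(iii), $f(y')\le f(y)-\Lambda^{-2}/2$. Let $x'$ correspond to $y'$, with the unused coordinates equal to $0$. Then $|x'|\le2\Lambda^{-8}$, so $x'\in\cX$ and $wf(x')\le wf(z)-\Lambda^{-2}/4$.

In both cases,
\[
F(z)-\min_\cX F\ \ge\ \tfrac14\delta_L\Lambda^{-4}\ \ge\ n^{-C_1L(10\cdot6^{L-1}+5)}\ \ge\ n^{-C\,7^L}
\]
for a large absolute constant $C$. \qed

\section{Useful lemmas}

\begin{lemma}[Calculus on one block]\label{lem:block}
Let $y,v\in V$ and write $N=\Var_p(v)$. Then $\nabla^2R(v,v)\ge N$. Moreover:
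\begin{enumerate}
\item[(a)] If $|\ell|\le1$, then $d\ell(v)^2+|\nabla^2\ell(v,v)|=O(N)$.
\item[(b)] If $\ell\le1$, then $p\ge\pi/4$ and $\nabla^2s_Z(v,v)\le4N$. If also $s_Z\le2$, then $ds_Z(v)^2+|\nabla^2s_Z(v,v)|=O(N/\nu)$.
\item[(c)] If $\ell\ge-1$, then $u=\Delta(\pi',c)$ satisfies $du(v)^2+|\nabla^2u(v,v)|=O(N)$, uniformly in $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $G_1=\log\|e^y\|_1$ and $G_2=\log\|e^y\|_2$ have derivatives $\mathbb{E}_\pi v$ and $\mathbb{E}_{\pi'}v$, and Hessians $\Var_\pi v$ and $2\Var_{\pi'}v$. We have $\ell=G_2-G_1+\frac12\log K$ and $R=G_1+\log(1+e^\ell)$. The law of total variance gives
\[
N=(1-\lambda)\Var_\pi v+\lambda\Var_{\pi'}v+\lambda(1-\lambda)\,d\ell(v)^2,
\]
and so $\nabla^2R(v,v)=N+\lambda\Var_{\pi'}v$. Also $\lambda\le3/4$ if $\ell\le1$, and $\lambda\ge1/4$ if $\ell\ge-1$. This proves the first claim and (a).

For (b), let $\pi_Z$ be $\pi$ conditioned on $Z$. Then $ds_Z(v)=\mathbb{E}_\pi v-\mathbb{E}_{\pi_Z}v$ and $\nabla^2s_Z(v,v)=\Var_\pi v-\Var_{\pi_Z}v$. Furthermore,
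\[
ds_Z(v)^2+\Var_{\pi_Z}v=\mathbb{E}_{\pi_Z}(v-\mathbb{E}_\pi v)^2\le\Var_\pi v/\pi(Z)\le4Ne^{s_Z}/\nu .
\]

For (c), write $u=2-4\sum_i\pi_i'c_i/(\pi_i'+c_i)$. As a function of $\pi'_i$, the $i$-th summand has first derivative in $[0,1]$, and second derivative at most $2/\pi_i'$ in absolute value. With $\bar v_i=v_i-\mathbb{E}_{\pi'}v$, we have $d\pi_i'(v)=2\pi_i'\bar v_i$ and $\nabla^2\pi_i'(v,v)=4\pi_i'(\bar v_i^2-\Var_{\pi'}v)$. The chain rule now gives the bound $O(\Var_{\pi'}v)=O(N)$.
\end{proof}

\begin{lemma}[The profile $\Psi$]\label{lem:psi}
Let $s$ and $\xi$ be smooth functions with $0\le\xi\le1$, and put $\mu=-\partial_s\Psi(s,\xi)$. Then $0\le\mu\le O(H)$. We have $\mu=0$ where $s\ge4\sigma$, and $\mu\ge1$ where $\xi=1$ and $s\le2\sigma$. In every direction, the composite function $\Psi(s,\xi)$ satisfies
\[
d\Psi=-\mu\,ds+O(H\sigma)|d\xi|,\qquad \nabla^2\Psi\ge3H\xi^2\omega''(s)\,ds^2-\mu\nabla^2s-O(H\sigma)\big(d\xi^2+|\nabla^2\xi|\big).
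\]
\end{lemma}
\begin{proof}
With $x=s/\sigma$ we have $\mu=6H(-\beta'-2\xi^2\alpha\alpha')$. The claims on $\mu$ and $d\Psi$ follow from the choice of $\alpha$ and $\beta$. Next,
\[
\frac{\nabla^2\Psi+\mu\nabla^2s}{6H\sigma}=\big(\beta''+2\xi^2\alpha'^2+2\xi^2\alpha\alpha''\big)dx^2+8\xi\alpha\alpha'\,dx\,d\xi+\alpha^2\nabla^2(\xi^2).
\]
The middle term is at least $-\xi^2\alpha'^2dx^2-16\alpha^2d\xi^2$. The remaining coefficient of $dx^2$ is $\beta''+\xi^2\alpha'^2+2\xi^2\alpha\alpha''$. It is nonnegative everywhere, and equals $\xi^2$ for $1\le x\le2$. Finally, $\omega''\le2/\sigma$, and $\omega''$ vanishes outside $[\sigma,2\sigma]$.
\end{proof}

\end{document}
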